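# Cost-Aware Exploration without Forced Sampling: The Complement Property and Convex Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the cost-aware PAN algorithm of Liu, You and Qin stays optimal when its forced exploration is deleted, a question they leave open. The remaining rule acts on a point estimate and uses neither optimism nor posterior sampling. The arms have the *complement property* if, however they are split in two, one part stably determines the instance. Under this property the rule attains the optimal posterior error exponent almost surely, at instances where the answer is locally constant. This holds for exponential-family models that are either compact, or generalized linear with a polyhedral query. For Gaussian linear arms the condition is exact: the rule is optimal for all polyhedral queries if and only if the arms permit phase retrieval. For *convex* polyhedral queries in unconstrained generalized linear models, no condition on the arms is needed. This covers best-arm, top-$m$ and thresholding problems with fixed arm costs, including instances with tied suboptimal arms. For convex queries with Gaussian noise and no ties, the expected cost at fixed confidence is also asymptotically optimal. With ties it can be infinite.

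## 1 Introduction

A pure-exploration algorithm has to spend its budget on the measurements that best settle a question about an unknown instance. Which measurements these are depends on the instance, so the natural approach, going back to Chernoff (1959), is to act as if the current estimate were correct. The danger is that a wrong estimate may recommend only measurements that cannot correct it. Optimal algorithms therefore usually include a safeguard. Many force every arm, or a spanning set of arms, to be sampled on a schedule (Garivier and Kaufmann 2016, Jedra and Proutiere 2020, Wang et al. 2021, Bandyopadhyay et al. 2024). Others use optimism (Degenne et al. 2019) or posterior sampling (Russo 2020).

Liu et al. (2026) proved that the Pitfall-Adapted Nomination (PAN) algorithm of Qin and You (2025), with the information-directed selection (IDS) rule of You et al. (2023), attains the best posterior error exponent per unit cost in structured bandits. Their proof uses forced exploration. They report that it seems unnecessary in experiments and ask whether it can be removed. The question matters when costs differ, since a forced schedule buys every measurement whatever its price.

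The closest results without forced exploration concern independent arms. Jourdan et al. (2022) show that a plug-in top-two rule is optimal among rules that give the best arm a prescribed share, when all means are distinct. Qin and You (2025) prove full optimality of top-two Thompson sampling with IDS for Gaussian arms with distinct means, and also treat thresholding and $\varepsilon$-best-arm problems. Balancing rules for selecting the best or the top $k$ alternatives are studied by Chen and Ryzhov (2023) and Goldberger and Rudi (2026). Beliefs that sustain themselves are classical in adaptive control and game theory (Borkar and Varaiya 1979, Fudenberg and Levine 1993), and Slivkins et al. (2025) characterize when they defeat greedy regret minimization. We know of no comparable characterization for optimal pure exploration in structured models.

**Contributions.** First, we determine exactly which Gaussian linear arm sets let PAN dispense with forced exploration for all polyhedral queries (Theorems 1 and 2). They are those with the complement property of phase retrieval (Balan et al. 2006), which holds for any $K\ge 2d-1$ arms in general position in $\mathbb R^d$. For every other arm set, PAN loses an arbitrarily large factor with positive probability on a feasibility query. Sufficiency extends to compact nonlinear models and general queries. It depends on the form of IDS: tracking the estimated optimal allocation fails even under the complement property.

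Second, we prove optimality for all convex polyhedral queries in unconstrained generalized linear models, whatever the arms (Theorem 3). Costs may be fixed or may depend on the instance in a restricted way. No distinctness assumption is made. The result includes the instance in the main experiment of Liu et al. (2026), which has four tied arms and lacks the complement property.

Third, we obtain two further results for Gaussian linear arms at instances without ties. For any polyhedral query with fixed costs, PAN finds the right answer and attains the exponent of a self-confirming belief (Theorem 4). For convex queries its expected cost at fixed confidence is asymptotically optimal, and a tie can make that cost infinite (Theorem 5).

## 2 Problem Formulation

There are $K$ arms and an unknown instance $\theta\in\Theta\subseteq\mathbb R^d$. Under an instance $y$, arm $i$ returns independent observations with density $s\mapsto\exp\{\eta_i(y)s-A_i(\eta_i(y))\}$ with respect to a measure that is not a point mass. Let $d_i(y,\vartheta)$ be the Kullback–Leibler divergence between its laws under $y$ and $\vartheta$.

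A query is a Borel map $\mathcal I$ on $\Theta$. We write $\mathrm{Alt}(y)=\{\vartheta:\mathcal I(\vartheta)\ne\mathcal I(y)\}$, with closure $\overline{\mathrm{Alt}}(y)$. The instance $y$ is *regular* if $y\notin\overline{\mathrm{Alt}}(y)$.

**Assumption 1.** *One of the following holds.*

- **(C)** *$\Theta$ is compact. The map $\eta=(\eta_i)_i$ is continuous and injective, with values in the interiors of the natural parameter spaces. The prior $\Pi_0$ has full support.*
- **(P)** *$\Theta=\mathbb R^d$ and $\eta_i(y)=a_i^\top y$, where the $a_i$ span $\mathbb R^d$. Each $A_i$ is finite on $\mathbb R$, and $\Pi_0$ is a nondegenerate Gaussian. There are finitely many hyperplanes, called walls, such that $\mathcal I(y)$ depends only on whether $y$ is above, on, or below each wall.*

Case (P) allows Gaussian, Bernoulli and Poisson observations, and $a_i=e_i$ gives independent arms. Arms are *Gaussian linear* if arm $i$ has law $\mathcal N(a_i^\top y,1)$. Unequal known variances are absorbed by rescaling the $a_i$.

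**Assumption 2.** *A pull of arm $i$ costs $C_i(\theta)$, where $C_i:\Theta\to[c_{\min},c_{\max}]\subset(0,\infty)$ is known and continuous.*

**Assumption 3.** *The true instance $\theta$ is regular. The set $\mathrm{Alt}(\theta)$ is nonempty and lies in the closure of its interior relative to $\Theta$.*

Let $I_n$ be the arm pulled in round $n$, $\mathcal H_n$ the history, and $\Pi_n$ the posterior. Let $N_{n,i}$ be the pull counts, $p_n=N_n/n$, and $B_n=\sum_iN_{n,i}C_i(\theta)$.

**Posterior error exponent.** For a regular $y$ and an allocation $p$ in the simplex $\Delta_K$, set

$$
\Gamma(p;y)=\inf_{\vartheta\in\mathrm{Alt}(y)}\frac{\sum_ip_id_i(y,\vartheta)}{\sum_ip_iC_i(y)},
\qquad \Gamma^*(y)=\max_{p\in\Delta_K}\Gamma(p;y)>0 .
$$

The next lemma adapts the Laplace arguments of Russo (2020) and Liu et al. (2026).

**Lemma 1.** *Under Assumptions 1–3, every sampling rule satisfies $-B_n^{-1}\log\Pi_n(\mathrm{Alt}(\theta))-\Gamma(p_n;\theta)\to0$ almost surely.*

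No rule can therefore exceed the exponent $\Gamma^*(\theta)$. We call a rule *optimal at $\theta$* if

$$
-\frac1{B_n}\log\Pi_n(\mathrm{Alt}(\theta))\to\Gamma^*(\theta)\qquad\mathbb P_\theta\text{-a.s.}
$$

## 3 The Algorithm

### 3.1 PAN without Forced Exploration

Fix $\lambda\ge0$. In case (P) we require $\lambda>0$ unless the arms are Gaussian. Ties are broken in any measurable way.

**Algorithm 1.** Pull each arm once. Then, for $n=K,K+1,\dots$, perform three steps.

1. **Estimation.** Let $\theta_n$ maximize over $y\in\Theta$ the log-likelihood minus $\lambda\|y\|^2/2$.
2. **Detection.** Let $\vartheta_n$ minimize $\sum_iN_{n,i}d_i(\theta_n,\vartheta)$ over $\vartheta\in\overline{\mathrm{Alt}}(\theta_n)$. Let $Z_n$ be the minimum value.
3. **Selection.** Pull arm $i$ with probability

$$
H_{n,i}=\frac{N_{n,i}\,g_{n,i}}{\sum_jN_{n,j}\,g_{n,j}},\qquad g_{n,i}=\frac{d_i(\theta_n,\vartheta_n)}{C_i(\theta_n)}. \tag{1}
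$$

This is the algorithm of Liu et al. (2026) with every forced block after the first removed. If $Z_n=0$, then (1) reads $0/0$ and we draw an arm uniformly. This happens only finitely often under the hypotheses of Theorem 1 or 3. For Gaussian arms in case (P) it has probability zero, because for each fixed vector of counts the estimate has a density.

### 3.2 Arms That Need No Forced Exploration

Call $J\subseteq[K]$ *resolving* if there is $c>0$ with

$$
\sum_{j\in J}(\eta_j(y)-\eta_j(y'))^2\ge c\,\|\eta(y)-\eta(y')\|^2\qquad\text{for all }y,y'\in\Theta .
$$

The arms have the *complement property* if, for every $J$, either $J$ or $[K]\setminus J$ is resolving.

In case (P), resolving means spanning. The complement property is then equivalent to the numbers $(a_i^\top v)^2$ determining $v$ up to sign (Balan et al. 2006). For Gaussian arms these squares are twice the divergences in (1), with $v=\vartheta_n-\theta_n$.

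The property is also typical in nonlinear models. If $\Theta$ is a closed ball and $K\ge4d+1$, it holds for an open dense set of $C^1$ maps $\eta$. Indeed, one part of any split has at least $2d+1$ arms. By Whitney's theorem, embeddings into $\mathbb R^{2d+1}$ are open and dense, and they are bi-Lipschitz.

**Theorem 1.** *Under Assumptions 1–3, if the arms have the complement property, then $\theta_n\to\theta$ almost surely and Algorithm 1 is optimal at $\theta$.*

**Theorem 2.** *Take spanning Gaussian linear arms without the complement property, and unit costs. There is a polyhedron $\mathcal P$ such that, for the query $\mathcal I(y)=\mathbb 1\{y\in\mathcal P\}$ and every $\varepsilon>0$, some $\theta$ satisfying Assumption 3 has*

$$
\mathbb P_\theta\Big(\limsup_n-\frac1{B_n}\log\Pi_n(\mathrm{Alt}(\theta))\le\varepsilon\,\Gamma^*(\theta)\Big)>0 .
$$

*This holds with $\Theta=\mathbb R^d$, and also with $\Theta$ a sufficiently large closed ball.*

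Thus, for Gaussian linear arms in case (P), Algorithm 1 is optimal for all queries, costs and instances satisfying our assumptions if and only if the complement property holds. The compact version shows that forced exploration cannot be removed from the theorem of Liu et al. (2026) in full generality.

### 3.3 Queries That Need No Forced Exploration

In case (P), call the query *convex* if the interior of each answer set is either empty or an intersection of open half-spaces bounded by walls. Examples are best-arm identification, top-$m$ identification, thresholding, ranking, and finding $\arg\max_{z\in\mathcal Z}z^\top\theta$ for any finite set $\mathcal Z$.

Let $\mathcal C$ be the interior of the answer set containing $\theta$. We use the cost condition

$$
C_i(\theta+v)=C_i(\theta)\quad\text{whenever } a_i^\top v=0\text{ and }\mathcal C+v=\mathcal C. \tag{2}
$$

It holds for fixed costs and for costs that depend on the arm's own mean. For best-arm, top-$m$ and thresholding problems with independent arms, it holds for all costs, because only $v=0$ qualifies.

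**Theorem 3.** *Under Assumptions 1(P), 2 and 3, if the query is convex and (2) holds, then Algorithm 1 is optimal at $\theta$.*

Here $\theta$ may lie on walls that do not bound $\mathcal C$, as it does when suboptimal arms are tied.

### 3.4 Self-Confirming Limits and Expected Cost

Call a regular instance $y$ *self-confirming* if there is a probability measure $\nu$ on $\overline{\mathrm{Alt}}(y)$ such that

$$
\int d_i(y,\vartheta)\,\nu(d\vartheta)\le\Gamma^*(y)\,C_i(y)\qquad\text{for all } i, \tag{3}
$$

and the integral is zero whenever $\eta_i(y)\ne\eta_i(\theta)$. Such a $\nu$ is a least favorable mixture of alternatives to $y$. Every arm that could refute $y$ carries no information against it.

**Theorem 4.** *Under Assumptions 1(P), 2 and 3, suppose that the arms are Gaussian, the costs do not depend on the instance, and $\theta$ lies on no wall. Then almost surely $\theta_n$ converges to a self-confirming $\theta_\infty$ with $\mathcal I(\theta_\infty)=\mathcal I(\theta)$, and $-B_n^{-1}\log\Pi_n(\mathrm{Alt}(\theta))\to\Gamma^*(\theta_\infty)>0$.*

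For fixed confidence, stop at $\tau_\delta=\inf\{n\ge K:Z_n\ge\beta(n,\delta)\}$ and report $\mathcal I(\theta_{\tau_\delta})$. We assume that, for a constant $\kappa$ and uniformly in $n$ as $\delta\to0$,

$$
\log(1/\delta)\le\beta(n,\delta)\le(1+o(1))\log(1/\delta)+\kappa\log n. \tag{4}
$$

For Gaussian linear arms with $\lambda=0$, the deviation inequalities of Kaufmann and Koolen (2021) provide thresholds of this form with error probability at most $\delta$. The change-of-measure bound of Garivier and Kaufmann (2016), with pulls weighted by cost, shows that every $\delta$-correct procedure has expected cost at least $(1-o(1))\log(1/\delta)/\Gamma^*(\theta)$.

**Theorem 5.** *In the setting of Theorem 3, let the arms be Gaussian, let $\lambda=0$, and assume (4).*

1. *Almost surely, $B_{\tau_\delta}/\log(1/\delta)\to1/\Gamma^*(\theta)$ as $\delta\to0$.*
2. *If $\theta$ lies on no wall, then $\mathbb E_\theta B_{\tau_\delta}/\log(1/\delta)\to1/\Gamma^*(\theta)$.*
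3. *For best-arm identification with three independent unit-variance arms of means $(1,0,0)$, we have $\mathbb E_\theta B_{\tau_\delta}=\infty$ whenever $\log(1/\delta)>9$.*

## 4 Dynamics of the Pull Counts

The analysis starts from a pathwise formula for the counts. Harmonic-sum martingales of this kind are standard for reinforced processes (see Pemantle 2007), and Liu et al. (2026, Lemma 13) use the same square summability.

**Lemma 2.** *For every arm $i$, there is an almost surely convergent sequence $r_{n,i}$ such that*

$$
\log N_{n,i}=\sum_{m=K}^{n-1}\frac{H_{m,i}}{N_{m,i}}+r_{n,i}. \tag{5}
$$

Under (1), the summand is $g_{m,i}/\sum_jN_{m,j}g_{m,j}$. An arm whose divergence stays comparable to the largest one therefore receives polynomially many pulls, even if its optimal allocation is zero. This is the source of the exploration in Theorem 1.

Without forced exploration, the counts can be arbitrarily unbalanced. We need bounds that are uniform in the weights.

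**Lemma 3.** *Let $x_1,\dots,x_k$ span a Euclidean space, and let $V=\sum_j\omega_jx_jx_j^\top$ with all $\omega_j>0$. The following hold with constants independent of $\omega$.*

1. *(Stewart 1989, Todd 1990.) $\|\omega_jV^{-1}x_j\|\le\chi$. Hence a weighted least-squares fit is bounded by a constant times the largest response, and $|x_i^\top V^{-1}x_j|\le\chi'/\max(\omega_i,\omega_j)$.*
2. *For a fixed affine subspace $M$, the $V$-orthogonal projection $y'$ of $y$ onto $M$ satisfies $\|y'-y\|\le\chi_M\,\mathrm{dist}(y,M)$.*
3. *Under Assumption 1, as $y$ ranges over a bounded set, all minimizers of $\sum_i\omega_id_i(y,\cdot)$ on $\overline{\mathrm{Alt}}(y)$ lie in one compact set. The infimum defining $\Gamma(\cdot;y)$ may be taken over the part of $\overline{\mathrm{Alt}}(y)$ in that set, so $\Gamma(\cdot;y)$ is continuous on $\Delta_K$.*

Let $\mathcal S$ be the random set of arms pulled infinitely often. In case (P), let $E=\mathrm{span}\{a_i:i\in\mathcal S\}$.

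**Lemma 4.** *In case (P), $\theta_n$ converges almost surely to a point $\theta_\infty\in\theta+E^\perp$.*

## 5 Convergence Analysis

The first step shows that PAN solves the allocation problem of its limiting belief, whether or not that belief is true.

**Proposition 1.** *Under Assumptions 1 and 2, the following hold almost surely on the event that $\theta_n$ converges to a regular instance $y$. Both $\Gamma(p_n;y)$ and $Z_n/\sum_iN_{n,i}C_i(y)$ converge to $\Gamma^*(y)$. Moreover, some $\nu$ satisfies (3), with integral zero for every $i\notin\mathcal S$.*

The proof combines (5) with two ideas of Liu et al. (2026): the value is monotone along the limiting flow, and it has finitely many stationary values. It needs neither a convex decomposition of the alternatives nor unique minimizers.

The main difficulty is that the limit need not be regular. If the best arm is underestimated and other arms are tied, the algorithm may work on the tie for a very long time. The second step shows that it cannot do so forever.

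**Proposition 2 (No stalling).** *Under Assumptions 1(P) and 2, let the query be convex. For all $\theta$, $R$ and $n_0\ge K$, the time*

$$
\tau=\inf\{n\ge n_0:\ \|\theta_n\|>R\ \text{ or }\ Z_n\notin(0,R]\}
$$

*is finite $\mathbb P_\theta$-almost surely.*

The law of the iterated logarithm does not suffice here. Several contrasts must become large at the same time, under adaptive counts of different orders.

The proof has three parts. We first show that the algorithm would exit after a bounded growth of the log-counts if the data came from a nearby instance without ties. We then change measure back to $\theta$, which is expensive only if arms with large standardized estimation errors are pulled. Finally, a fourth-moment bound and a pigeonhole argument over error sizes show that such pulls are too rare to prevent the exit.

## 6 Examples

Let $d=2$, with Gaussian noise, unit costs and $\lambda=0$. The query asks whether both coordinates are nonnegative, and $\theta=(-1,-M)$ with $M$ large.

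**Two arms.** Take $a_1=e_1$ and $a_2=e_2$. Sampling arm 2 gives exponent $M^2/2$. With positive probability, the first observation of arm 2 is close to $1$ and the running mean of arm 1 stays close to $-1$ forever. On this event $\vartheta_n=(0,\theta_{n,2})$, so arm 2 is never pulled again. The exponent is $1/2$.

**Three arms.** Add $a_3=(e_1+e_2)/2$. The complement property now holds, so Algorithm 1 is optimal.

Tracking still fails. For $y$ near $(-1,1)$, the alternative $(0,y_2)$ has divergences $\frac12y_1^2(1,0,\frac14)$, while arm 1 alone achieves $\frac12y_1^2$. The unique optimal allocation at $y$ therefore uses only arm 1. Consider any rule that, after initialization, pulls only arms in the support of the estimated optimal allocation. By Lemma 3(1), its estimate stays near $(-1,1)$ on the event above, provided the first observation of arm 3 is close to $0$. Its exponent is then $1/2$.

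## 7 Conclusion

Forced exploration can be removed from PAN for either of two reasons. The arms may overlap enough that IDS keeps measuring every direction. Alternatively, in an unconstrained generalized linear model, a convex query makes the unmeasured directions irrelevant. For Gaussian linear arms, the first condition is also necessary for success on all polyhedral queries.

We have not characterized success for each individual pair of arms and query. Convex queries on constrained parameter sets without the complement property remain open, as does expected-cost optimality beyond Gaussian noise.

# Appendix

We generate the observations of each arm in advance, independently of the algorithm's randomization. Let $X_i(k)$ be the sum of the first $k$ observations of arm $i$, centered under $\theta$. The likelihood ratio of $\vartheta$ to $\theta$ is $e^{-\Lambda_n(\vartheta)}$, where

$$
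\Lambda_n(\vartheta)=\sum_iN_{n,i}d_i(\theta,\vartheta)-\sum_i(\eta_i(\vartheta)-\eta_i(\theta))X_i(N_{n,i}). \tag{6}
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on the round. Since $A_i''>0$, we have $d_i(y,\vartheta)\asymp(\eta_i(y)-\eta_i(\vartheta))^2$ on compact subsets of $\Theta$.

## A Proofs of the Lemmas

**Lemma 2.** The sum $\sum_{m=K}^{n-1}\mathbb 1\{I_{m+1}=i\}/N_{m,i}$ equals $\sum_{k<N_{n,i}}1/k$. It differs from $\log N_{n,i}$ by a convergent sequence. Subtracting its compensator gives a martingale with second moment at most

$$
\mathbb E\sum_m\frac{H_{m,i}}{N_{m,i}^2}=\mathbb E\sum_m\frac{\mathbb 1\{I_{m+1}=i\}}{N_{m,i}^2}\le\sum_{k\ge1}k^{-2}.
$$

This martingale converges almost surely. ∎

**Lemma 3.** Part 1 is the cited theorem.

For part 2, let $\xi$ be the shortest Euclidean displacement from $y$ to $M$. Then $y'-y=\xi+v$, where $v$ minimizes $\sum_j\omega_j(x_j^\top\xi+x_j^\top v)^2$ over the direction space of $M$. Part 1, applied to the projections of the $x_j$ onto that space, gives $\|v\|\lesssim\|\xi\|$.

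Part 3 is immediate in case (C). In case (P), $\overline{\mathrm{Alt}}(y)$ is a union of polyhedra from a fixed finite family, and the objective is coercive. A minimizer $y'$ lies in the relative interior of a face of one of these polyhedra. The gradient there is normal to the face and equals

$$
\sum_i\omega_i\big(A_i'(a_i^\top y')-A_i'(a_i^\top y)\big)a_i=\widetilde V(y'-y),\qquad \widetilde V=\sum_i\widetilde\omega_ia_ia_i^\top. \tag{7}
$$

Here $\widetilde\omega_i/\omega_i>0$ is the average of $A_i''$ between $a_i^\top y$ and $a_i^\top y'$. Thus $y'$ is the $\widetilde V$-projection of $y$ onto the affine hull of the face, and part 2 bounds it.

The restricted and unrestricted infima therefore agree at positive weights. The first is continuous, and the second is upper semicontinuous and no larger. Hence they agree on all of $\Delta_K$. ∎

**Lemma 4.** Consider rounds after the last pull of an arm outside $\mathcal S$. Let $G$ be the sum of the penalty and the negative log-likelihood of those arms. It is a fixed convex function.

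For $i\in\mathcal S$, the empirical mean eventually equals $A_i'(\hat\eta_i)$ with $\hat\eta_i\to a_i^\top\theta$. The first-order condition for $\theta_n$ is

$$
\nabla G(\theta_n)=\sum_{i\in\mathcal S}\omega_i(\hat\eta_i-a_i^\top\theta_n)a_i
=\Big(\sum_{i\in\mathcal S}\omega_ia_ia_i^\top\Big)(\theta+v_n-\theta_n).
$$

Here $\omega_i/N_{n,i}$ is an average of $A_i''$, and $v_n\in E$ is the weighted least-squares fit to the responses $\hat\eta_i-a_i^\top\theta$. By Lemma 3(1), $v_n\to0$.

The display and convexity give $G(\theta_n)\le G(\theta+v_n)$. So $\theta_n$ is bounded if $\lambda>0$. For Gaussian arms with $\lambda=0$, boundedness follows directly from Lemma 3(1).

It follows that $\omega_i\to\infty$ for $i\in\mathcal S$. Every limit point of $\theta_n$ therefore lies in $\theta+E^\perp$, and $\nabla G$ at that point lies in $E$. Since $G$ is strictly convex on $\theta+E^\perp$, there is only one such point. ∎

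**Lemma 1.** Put $f_n=\inf_{\vartheta\in\mathrm{Alt}(\theta)}\sum_iN_{n,i}d_i(\theta,\vartheta)=O(n)$. On compact sets, the second sum in (6) is uniformly $o(n)$.

By Lemma 3(3), a compact subset of $\overline{\mathrm{Alt}}(\theta)$ contains a minimizer for every $n$. Cover it by finitely many balls, centered in it, on which every $d_i(\theta,\cdot)$ oscillates by less than $\varepsilon$. By Assumption 3, each ball meets $\mathrm{Alt}(\theta)$ in a set of positive prior mass. Hence

$$
\int_{\mathrm{Alt}(\theta)}e^{-\Lambda_n}\,d\Pi_0\ge e^{-f_n-\varepsilon n-o(n)}.
$$

The upper bound $e^{-f_n+o(n)}$ is immediate in case (C). In case (P), convexity gives $|a_i^\top(\vartheta-\theta)|\lesssim1+d_i(\theta,\vartheta)$. Also, $X_i(N_{n,i})$ is $o(N_{n,i})$ for $i\in\mathcal S$ and bounded otherwise. So, uniformly in $\vartheta$,

$$
\Lambda_n(\vartheta)\ge(1-o(1))\sum_iN_{n,i}d_i(\theta,\vartheta)-o(n)-O(\|\vartheta\|).
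$$

The Gaussian prior integrates $e^{O(\|\vartheta\|)}$, which gives the upper bound. The same estimates, with a ball around $\theta$, show that the integral over $\Theta$ is $e^{o(n)}$. Finally, $f_n=B_n\Gamma(p_n;\theta)$ and $B_n\asymp n$. ∎

## B Proof of Proposition 1

For large $n$, the estimate is regular and $\mathrm{Alt}(\theta_n)=\mathrm{Alt}(y)$. We start all sums at such a round.

Let $\mathcal K\subseteq\overline{\mathrm{Alt}}(y)$ be a compact set from Lemma 3(3), valid for all base points near $y$. Define

$$
\mathcal G=\mathrm{conv}\big\{(d_i(y,\vartheta)/C_i(y))_i:\vartheta\in\mathcal K\big\},\qquad F(b)=\min_{g\in\mathcal G}\langle b,g\rangle .
$$

The set $\mathcal G$ is compact and $F$ is Lipschitz. Put $b_{n,i}=C_i(y)N_{n,i}$ and $w_n=b_n/|b_n|$, where $|\cdot|$ is the $\ell_1$ norm. Then $\Phi_n:=F(w_n)=\Gamma(p_n;y)$, and $\max_{\Delta_K}F=\Gamma^*:=\Gamma^*(y)$. Uniform continuity gives

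$$
\mathrm{dist}(g_n,\mathcal G)\to0,\qquad \langle w_n,g_n\rangle-\Phi_n\to0,\qquad Z_n/|b_n|-\Phi_n\to0. \tag{8}
$$

Let $\gamma_n=1/\sum_jN_{n,j}g_{n,j}\gtrsim1/n$ and $t_n=\sum_{m<n}\gamma_m\to\infty$. By (5),

$$
\log N_{n,i}-\sum_{m<n}\gamma_mg_{m,i}\quad\text{converges.} \tag{9}
$$

**Step 1: Convergence on average.** The variables $D_m=C_{I_{m+1}}(\theta_m)/\sum_jN_{m,j}C_j(\theta_m)$ are of order $1/m$. Hence $\sum_m(D_m-\mathbb E[D_m\mid\mathcal H_m])$ converges almost surely. Moreover, $D_m\sim\log(|b_{m+1}|/|b_m|)$ and $\mathbb E[D_m\mid\mathcal H_m]\sim\gamma_m\langle w_m,g_m\rangle$. Therefore

$$
\log n\sim\sum_{m<n}\gamma_m\langle w_m,g_m\rangle=\sum_{m<n}\gamma_m\Phi_m+o(t_n).
$$

Let $w^*$ maximize $F$. Averaging (9) with weights $w^*$, and using $N_{n,i}\le n$ and (8), gives $\log n\ge(\Gamma^*-o(1))t_n$. Since $\Phi_m\le\Gamma^*$, we conclude that

$$
\limsup_n\Phi_n=\Gamma^*,\qquad \log n\sim\Gamma^*t_n .
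$$

**Step 2: The measure $\nu$.** Let $\nu$ be a weak limit point of $t_n^{-1}\sum_{m<n}\gamma_m\delta_{\vartheta_m}$. Along the corresponding subsequence, (9) gives

$$
\frac1{C_i(y)}\int d_i(y,\vartheta)\,\nu(d\vartheta)=\lim\frac{\log N_{n,i}}{t_n}.
$$

This is at most $\Gamma^*$, and it is zero for $i\notin\mathcal S$.

**Step 3: Convergence of the last iterate.** Suppose $\liminf\Phi_n<\Gamma^*$. Choose $\liminf\Phi_n<\alpha<\alpha'<\Gamma^*$ so that $\alpha$ is not the maximum of $F$ on any face of $\Delta_K$. There are times $n_k'<n_k$ tending to infinity with

$$
\Phi_{n_k'}\ge\alpha',\qquad \Phi_m\ge\alpha\ \ (n_k'\le m<n_k),\qquad \Phi_{n_k}<\alpha .
$$

On these intervals, $\gamma_m\asymp1/m$ by (8), and $|\Phi_{m+1}-\Phi_m|\lesssim1/m$. Thus $\Phi_{n_k}\to\alpha$, and $t_{n_k}-t_{n_k'}\ge h$ for some $h>0$.

For $t\in[-h,0)$, let $m$ satisfy $t_m\le t_{n_k}+t<t_{m+1}$, and set $g^k(t)=g_m$ and $b^k(t)=b_m/|b_{n_k}|$. Along a subsequence, $w_{n_k}\to w$ and $g^k\to g$ weakly in $L^2$. By (9), $b^k$ converges uniformly to the Lipschitz curve

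$$
b_i(t)=w_i\exp\Big(-\int_t^0g_i(s)\,ds\Big).
$$

By (8) and the convexity of $\mathcal G$, for almost every $t$ we have $g(t)\in\mathcal G$ and $\langle b(t),g(t)\rangle=F(b(t))$.

For such $t$, the nonnegative function $s\mapsto\langle b(s),g(t)\rangle-F(b(s))$ vanishes at $s=t$. Differentiating gives $\frac d{dt}F(b(t))=\sum_ib_i(t)g_i(t)^2$ almost everywhere. With $w(t)=b(t)/|b(t)|$, it follows that

$$
\frac d{dt}F(w(t))=\sum_iw_i(t)g_i(t)^2-\Big(\sum_iw_i(t)g_i(t)\Big)^2\ge0 .
$$

But $F(w(t))\ge\alpha=F(w(0))$ on $[-h,0]$. So $F(w(t))\equiv\alpha$, and the variance above vanishes. For almost every $t$, therefore, $g_i(t)=\alpha$ on the support of $w$.

On the face with that support, $F\le\langle\cdot,g(t)\rangle=\alpha$, with equality at $w$. This contradicts the choice of $\alpha$. Hence $\Phi_n\to\Gamma^*$, and (8) gives the claim about $Z_n$. ∎

## C Proofs of Theorems 1 and 2

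**Theorem 1.** By Lemmas 3 and 4, the sequences $\theta_n$ and $\vartheta_n$ are almost surely bounded. For every resolving $J$, (1) gives

$$
\sum_{j\in J}\frac{H_{n,j}}{N_{n,j}}\ge\frac{\sum_{j\in J}g_{n,j}}{n\sum_ig_{n,i}}\ge\frac cn,
$$

where $c>0$ may depend on the sample path. The final bound also holds on rounds with a uniform draw. By (5), $\sum_{j\in J}\log N_{n,j}\ge c\log n-O(1)$.

For large $n$, the set $\{j:N_{n,j}<n^{c/(2K)}\}$ is therefore not resolving. By the complement property, the arms with at least $n^{c/(2K)}$ pulls form a resolving set.

The definition of $\theta_n$ gives $\Lambda_n(\theta_n)\le\lambda\|\theta\|^2/2$. By (6), the Cauchy–Schwarz inequality and the law of the iterated logarithm,

$$
\sum_iN_{n,i}(\eta_i(\theta_n)-\eta_i(\theta))^2\lesssim1+\sum_i\frac{X_i(N_{n,i})^2}{N_{n,i}}=O(\log\log n).
$$

Hence $\eta(\theta_n)\to\eta(\theta)$, and so $\theta_n\to\theta$. Proposition 1 and Lemma 1 finish the proof. ∎

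**Theorem 2.** Take a split in which neither part spans, and a vector $\xi\ne0$ orthogonal to one part. The set $J=\{i:a_i^\top\xi\ne0\}$ is nonempty and spans a proper subspace $E_J$. By changing the signs of arms and their observations, we may assume $a_i^\top\xi>0$ on $J$.

Choose an arm $k$ with $a_k\notin E_J$, so that $a_k^\top\xi=0$. Define

$$
\mathcal P=\{y:\ a_i^\top y\ge a_i^\top\xi\ \ (i\in J),\ \ a_k^\top y\le1\}.
$$

This polyhedron contains $\xi$, and $2\xi$ is an interior point. Choose $\theta\in E_J^\perp$ with $a_k^\top\theta=1+M$, where $M>0$. Assumption 3 holds, and sampling arm $k$ shows that $\Gamma^*(\theta)\ge M^2/2$.

For small $\epsilon>0$, consider the following event on the observations:

- $|X_i(t)|\le\epsilon t^{3/4}$ for all $t\ge1$ and $i\in J$;
- the first observation of each arm outside $J$ lies in $[-\epsilon,\epsilon]$.

It has positive probability by Šidák's inequality, because $\sum_t\mathbb P(|X_i(t)|>\epsilon t^{3/4})<\infty$. Condition on observation sequences in this event. Consider rounds $n\ge K$ before any arm outside $J$ has been pulled twice.

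The arms in $J$ have mean zero. Apply Lemma 3(1), adding the coordinate vectors with weight $\lambda$ if $\lambda>0$. For every arm $i$,

$$
|a_i^\top\theta_n|\lesssim\sum_j\frac{\epsilon N_{n,j}^{3/4}}{\max(N_{n,i},N_{n,j})}\lesssim\epsilon N_{n,i}^{-1/4}.
$$

For small $\epsilon$, it follows that $\theta_n\notin\mathcal P$ and that $d_i(\theta_n,\vartheta_n)\gtrsim1$ for $i\in J$.

Let $\theta_n^J$ be the orthogonal projection of $\theta_n$ onto $E_J$. The point $\xi+\theta_n-\theta_n^J$ belongs to $\mathcal P$, and it minimizes $d_i(\theta_n,\cdot)$ over $\mathcal P$ for every $i\in J$. Comparing it with $\vartheta_n$ gives

$$
\sum_{j\notin J}d_j(\theta_n,\vartheta_n)\lesssim\|\theta_n^J\|^2\lesssim\epsilon^2\sum_{i\in J}N_{n,i}^{-1/2}.
$$

Consequently,

$$
\sum_{j\notin J}H_{n,j}\lesssim\epsilon^2\sum_{i\in J}H_{n,i}N_{n,i}^{-3/2}.
$$

Sum over these rounds and take expectations over the algorithm's randomization. The probability of ever pulling an arm outside $J$ again is at most a constant times $\epsilon^2\sum_{t\ge1}t^{-3/2}$. This is below $1/2$ for small $\epsilon$.

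If no such pull occurs, the alternative $\xi$ gives $\limsup_n\Gamma(p_n;\theta)\le\max_i(a_i^\top\xi)^2/2$. This bound does not depend on $M$. Take $M$ large and apply Lemma 1.

The argument is unchanged if $\Theta$ is a large ball centered at the origin. Such a ball contains $\theta$, $2\xi$, and all the estimates and comparison points used above. ∎

## D Proof of Proposition 2

Constants in this appendix are deterministic. They may depend on the model, $\theta$ and $R$.

Write each wall $x$ as $\{y:u_x^\top y=b_x\}$ with $\|u_x\|=1$. Define

$$
V_m=\sum_iN_{m,i}a_ia_i^\top,\qquad \pi_m(x)=\frac1{u_x^\top V_m^{-1}u_x},\qquad L_m=\sum_{k=K}^{m-1}\frac1{N_{k,I_{k+1}}}.
$$

The precision $\pi_m(x)$ is nondecreasing and bounded below. It at most doubles in one round, since $V_{m+1}\preceq2V_m$. The $V_m$-distance from $y$ to wall $x$ is $|u_x^\top y-b_x|\sqrt{\pi_m(x)}$. We use $L_m$ as a clock.

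### D.1 Progress on the Detected Wall

Let $n_0\le m<\tau$. Since the query is convex, $\vartheta_m$ minimizes the detection objective over a half-space, and it lies on the bounding wall $x_m$. Write $u=u_{x_m}$, $\pi=\pi_m(x_m)$ and $\zeta=b_{x_m}-u^\top\theta_m\ne0$. By (7),

$$
\vartheta_m-\theta_m=\zeta\,\frac{\widetilde V^{-1}u}{u^\top\widetilde V^{-1}u}.
$$

Both points are bounded, so $\widetilde\omega_i\asymp N_{m,i}$ and $Z_m\asymp\zeta^2\pi$. Lemma 3(2) gives $\|\vartheta_m-\theta_m\|\lesssim|\zeta|$. Hence

$$
\mathbb E[L_{m+1}-L_m\mid\mathcal H_m]=\sum_i\frac{H_{m,i}}{N_{m,i}}\lesssim\frac1\pi. \tag{10}
$$

Next put $\mu_i=\widetilde\omega_ia_i^\top\widetilde V^{-1}u$ and $v=\pi V_m^{-1}u$. Then $H_{m,i}\asymp\pi\mu_i^2/N_{m,i}$. By Lemma 3, the numbers $|\mu_i|$ and $\|v\|$ are bounded. Also,

$$
\sum_i\mu_i\,a_i^\top v=u^\top v=1.
$$

Some arm $i$ therefore has both $|\mu_i|\gtrsim1$ and $|a_i^\top v|\gtrsim1$. Since $N_{m,i}(a_i^\top v)^2\le\|v\|_{V_m}^2=\pi$, this arm has $N_{m,i}\lesssim\pi$, and so $H_{m,i}\gtrsim1$.

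By the Sherman–Morrison formula, pulling it lowers $1/\pi$ by

$$
\frac{(a_i^\top v)^2}{\pi^2(1+a_i^\top V_m^{-1}a_i)}\gtrsim\pi^{-2}.
$$

Thus, for some $c>0$,

$$
\mathbb P\big(\pi_{m+1}(x_m)\ge\pi_m(x_m)+c\mid\mathcal H_m\big)\ge c. \tag{11}
$$

Combining (10) and (11),

$$
\mathbb E[L_{m+1}-L_m\mid\mathcal H_m]\lesssim\mathbb E\Big[\log\frac{\pi_{m+1}(x_m)}{\pi_m(x_m)}\,\Big|\,\mathcal H_m\Big]. \tag{12}
$$

These inequalities concern only the selection step. They hold whichever instance generates the observations.

### D.2 Exit under a Nearby Instance

Let $\ell\ge1$, to be fixed below. For a stopping time $s\ge n_0$, let $s^+$ be the first $m$ with $L_m\ge L_s+\ell$. We call $[s,s^+)$ a block. Within it,

$$
N_{m,i}\le e^\ell N_{s,i}\quad(s\le m<s^+),\qquad N_{s^+,i}\le e^{\ell+1}N_{s,i}. \tag{13}
$$

Condition on $\mathcal H_s$ and suppose $s<\tau$. A fixed number of sufficiently thin slabs cannot cover a unit ball. So we can measurably choose $\theta'$ with

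$$
\|\theta'-\theta_s\|_{V_s}\le1,\qquad |u_x^\top\theta'-b_x|\gtrsim\pi_s(x)^{-1/2}\quad\text{for every wall }x. \tag{14}
$$

In particular, $\|\theta'\|\lesssim1$. Let $\mathbb Q$ be the conditional law of the algorithm when the observations after round $s$ come from $\theta'$. We claim that, for $\ell$ large enough,

$$
\mathbb Q(\tau<s^+)\ge\tfrac12. \tag{15}
$$

Let $\psi_m$ be the gradient of the penalized log-likelihood at round $m$, so that $\psi_m(\theta_m)=0$. For $n_0\le m<\tau$ and bounded $y$,

$$
\psi_m(y)=\Big(\lambda I+\sum_i\omega_ia_ia_i^\top\Big)(\theta_m-y)\qquad\text{with }\omega_i\asymp N_{m,i}. \tag{16}
$$

The matrix in (16) is comparable to $V_m$. Also, $\psi_m(\theta')=\psi_s(\theta')+\sum_ia_iX'_{m,i}$, where $X'_{m,i}$ is the sum of the new observations of arm $i$, centered under $\theta'$. Use (16) at rounds $s$ and $m$, together with $\|a_i\|_{V_m^{-1}}^2\le1/N_{m,i}$. This gives

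$$
\|\theta_m-\theta'\|_{V_m}^2\lesssim1+\sum_i\frac{(X'_{m,i})^2}{N_{m,i}}.
$$

By the Hájek–Rényi inequality and (13), the probability that the $i$th summand exceeds $t$ during the block is at most a constant times

$$
\frac1t\sum_{k\le e^\ell N_{s,i}}\frac1{N_{s,i}+k}\lesssim\frac\ell t.
$$

So there is $\kappa_1$, independent of $\ell$, such that with $\mathbb Q$-probability at least $3/4$,

$$
\|\theta_m-\theta'\|_{V_m}^2\le\kappa_1\ell\qquad\text{for all }s\le m<s^+\wedge\tau. \tag{17}
$$

Let $\sigma$ be the minimum of $s^+$, $\tau$, and the first round at which the inequality in (17) fails. For $s\le m<\sigma$, the bound $Z_m\le R$ and (17) give

$$
|u_{x_m}^\top\theta'-b_{x_m}|\lesssim\sqrt{\ell/\pi_m(x_m)}.
$$

By (14), $\pi_m(x_m)\lesssim\ell\,\pi_s(x_m)$. Telescoping separately for each wall,

$$
\sum_{s\le m<\sigma}\log\frac{\pi_{m+1}(x_m)}{\pi_m(x_m)}\lesssim1+\log\ell .
$$

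By (12), $\mathbb E_{\mathbb Q}[L_\sigma-L_s]\lesssim1+\log\ell$. For large $\ell$, Markov's inequality gives $\mathbb Q(\sigma=s^+)\le1/4$. Together with (17), this proves (15).

We now fix $\ell$ and allow constants to depend on it.

### D.3 Standardized Errors under the True Instance

For integers $t\ge1$, define

$$
U(t)=1+\sum_j\sup_{k\ge1}\frac{\sqrt t\,|X_j(k)|}{\max(k,t)}.
$$

Doob's inequality gives $\big\|\max_{k\le2^rt}|X_j(k)|\big\|_4\lesssim\sqrt{2^rt}$. Summing over dyadic ranges of $k$,

$$
\sup_t\mathbb E_\theta U(t)^4<\infty. \tag{18}
$$

Also, $U(t)\le\sqrt{t'/t}\;U(t')$ for $t\le t'$.

Apply (16) at $y=\theta$, where $\psi_s(\theta)=\sum_ja_jX_j(N_{s,j})-\lambda\theta$. Lemma 3(1) yields

$$
|a_i^\top(\theta_s-\theta)|\lesssim\frac1{N_{s,i}}+\sum_j\frac{|X_j(N_{s,j})|}{\max(N_{s,i},N_{s,j})}\le\frac{U(N_{s,i})}{\sqrt{N_{s,i}}}.
$$

Define the $\mathcal H_s$-measurable numbers $\rho_i=\sqrt{N_{s,i}}\,|a_i^\top(\theta'-\theta)|$. By (13) and (14), $\mathbb P_\theta$-almost surely,

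$$
\rho_i\lesssim U(N_{m,i})\qquad(s\le m<s^+). \tag{19}
$$

### D.4 Completing the Proof

Fix $M>1$. We will choose deterministic levels $1=z_0<z_1<\dots<z_{K+1}$, depending on $M$. One of the $K+1$ intervals $(z_k,z_{k+1}]$ contains no $\rho_i$. Take the first such $k$, and call arm $i$ *large* if $\rho_i>z_{k+1}$. Every other arm has $\rho_i\le z_k$. Set

$$
D_m=\sum_{i\text{ large}}\rho_i^2\,\frac{N_{m,i}-N_{s,i}}{N_{s,i}},\qquad \sigma'=s^+\wedge\tau\wedge\inf\{m\ge s:D_m\ge1\}.
$$

A pull of arm $i$ contributes $d_i(\theta',\theta)\lesssim\rho_i^2/N_{s,i}\lesssim1$ to the divergence of $\mathbb Q$ from $\mathbb P_\theta(\cdot\mid\mathcal H_s)$. Up to time $\sigma'$, the large arms contribute $O(1)$. The others contribute $O(z_k^2)$, by (13). The divergence on $\mathcal H_{\sigma'}$ is therefore at most $\kappa_2z_k^2$, where $\kappa_2$ does not depend on the levels.

The event $\mathcal A=\{\tau\le\sigma'\}\cup\{D_{\sigma'}\ge1\}$ belongs to $\mathcal H_{\sigma'}$ and contains $\{\tau<s^+\}$. By (15) and the entropy inequality $\mathbb Q(\mathcal A)\log(1/\mathbb P(\mathcal A))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$,

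$$
\mathbb P_\theta(\mathcal A\mid\mathcal H_s)\ge q_k:=\tfrac14e^{-2\kappa_2z_k^2}.
$$

Define

$$
W_s=\sum_{s\le m<s^+}\frac{U(N_{m,I_{m+1}})^4}{N_{m,I_{m+1}}}.
$$

On $\{D_{\sigma'}\ge1\}$, (13) and (19) give $W_s\ge\kappa_3z_{k+1}^2$, where $\kappa_3>0$ does not depend on the levels. Choose the levels recursively so that $\kappa_3z_{k+1}^2\ge M/q_k$, and put $q=\min_{k\le K}q_k$.

On $\mathcal A$ we then have $W_s+(M/q)\mathbb 1\{\tau\le s^+\}\ge M/q_k$. Hence

$$
\mathbb E_\theta\Big[W_s+\frac Mq\mathbb 1\{\tau\le s^+\}\,\Big|\,\mathcal H_s\Big]\ge M\qquad\text{on }\{s<\tau\}. \tag{20}
$$

Sum (20) over the first $T$ blocks, with $s_0=n_0$ and $s_{r+1}=s_r^+$. At most one of the events $\{s_r<\tau\le s_{r+1}\}$ occurs. Each pair of an arm and a count appears at most once in the sums $W_{s_r}$, and all counts are at most $n_0e^{(\ell+1)T}$. By (18),

$$
MT\,\mathbb P_\theta(\tau=\infty)\le\frac Mq+K\sum_{t\le n_0e^{(\ell+1)T}}\frac{\mathbb E_\theta U(t)^4}t\le\frac Mq+\kappa_4(T+\log n_0),
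$$

with $\kappa_4$ independent of $M$. Letting $T\to\infty$ gives $\mathbb P_\theta(\tau=\infty)\le\kappa_4/M$. Since $M$ is arbitrary, this probability is zero. ∎

## E Proofs of Theorems 3 and 4

**Theorem 3.** By Lemma 4, $\theta_n\to\theta_\infty=\theta+v$ with $v\in E^\perp$.

Suppose $Z_n=0$ infinitely often. Then the uniform draws and (5) force every count to diverge. This gives $\theta_\infty=\theta$, which is regular, so $Z_n>0$ eventually, a contradiction. Thus $Z_n>0$ for all large $n$. Proposition 2, applied to all integers $R$ and $n_0$, now gives $\limsup_nZ_n=\infty$ almost surely.

Fix $v'\in E^\perp$. The sum $\sum_iN_{n,i}d_i(\theta_n,\theta_n+v')$ is bounded, because only arms outside $\mathcal S$ contribute. Along a subsequence with $Z_n\to\infty$, we therefore eventually have

$$
\theta_n+v'\notin\overline{\mathrm{Alt}}(\theta_n).
$$

Taking $v'=-v$ shows that $\mathcal I(\theta_n)=\mathcal I(\theta)$ eventually along this subsequence. Taking arbitrary $v'$ then shows that $\theta+E^\perp$ lies in the closure of $\mathcal C$.

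Every wall bounding $\mathcal C$ is thus parallel to $E^\perp$. So $\mathcal C+v=\mathcal C$, and $\theta_\infty\in\mathcal C$ is regular. By (2), $C_i(\theta_\infty)=C_i(\theta)$ for $i\in\mathcal S$.

Every limit point $p$ of $p_n$ is supported on $\mathcal S$, so $\Gamma(p;\theta)=\Gamma(p;\theta_\infty)$. By Proposition 1 and continuity,

$$
\Gamma(p_n;\theta)\to\Gamma^*(\theta_\infty). \tag{21}
$$

It remains to compare $\Gamma^*(\theta_\infty)$ with $\Gamma^*(\theta)$. Translate the measure $\nu$ of Proposition 1 by $-v$. The result $\nu'$ is supported on $\overline{\mathrm{Alt}}(\theta)=\mathbb R^d\setminus\mathcal C$.

- For $i\in\mathcal S$, we have $d_i(\theta,\vartheta-v)=d_i(\theta_\infty,\vartheta)$.
- For $i\notin\mathcal S$, we have $a_i^\top\vartheta=a_i^\top\theta_\infty$ for $\nu$-almost every $\vartheta$, so $d_i(\theta,\vartheta-v)=0$.

Hence $\int d_i(\theta,\cdot)\,d\nu'\le\Gamma^*(\theta_\infty)C_i(\theta)$ for every $i$. Averaging over any allocation gives $\Gamma^*(\theta)\le\Gamma^*(\theta_\infty)$. The reverse inequality follows from (21), and Lemma 1 completes the proof. ∎

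**Theorem 4.** Fix a possible value of $\mathcal S$ and possible final counts $k_j$ for $j\notin\mathcal S$. By the proof of Lemma 4, on this event $\theta_\infty$ equals an affine function of $(X_j(k_j))_{j\notin\mathcal S}$. The projections of these arms span $E^\perp$, so that function has a nondegenerate Gaussian law on $\theta+E^\perp$.

No wall contains this affine space, since none contains $\theta$. A countable union over $\mathcal S$ and the counts shows that $\theta_\infty$ almost surely lies on no wall. It is therefore regular, and by Proposition 1 and Lemma 4 it is self-confirming.

For any limit point $p$ of $p_n$, we have $\Gamma(p;\theta_\infty)>0$ and $\sum_ip_id_i(\theta_\infty,\theta)=0$. Hence $\mathcal I(\theta_\infty)=\mathcal I(\theta)$. Now (21) holds as before, and Lemma 1 applies. ∎

## F Proof of Theorem 5

**Part 1.** Proposition 1 and the proof of Theorem 3 give $Z_n/B_n\to\Gamma^*(\theta)$. By (4), $\tau_\delta$ is finite and tends to infinity as $\delta\to0$. The claim follows from

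$$
Z_{\tau_\delta}\ge\log(1/\delta),\qquad Z_{\tau_\delta-1}\le(1+o(1))\log(1/\delta)+\kappa\log\tau_\delta .
$$

**Part 2.** For Gaussian arms, $\widetilde V=V_m$ and the divergences are exactly quadratic. So (11) holds almost surely in every round, with no restriction involving $R$, and $Z_m=\zeta^2\pi_m(x_m)/2$.

Let $Y_n=\sum_j\max_{k\le n}X_j(k)^2/k$. Least squares is an orthogonal projection, so $\|\theta_m-\theta\|_{V_m}^2\le Y_n$ for $m\le n$. Since $\theta$ has positive distance from every wall, on $\{\tau_\delta>n\}$ we have, for small $\delta$,

$$
\pi_m(x_m)\lesssim Z_m+Y_n\lesssim\log(1/\delta)+\log n+Y_n\qquad(K\le m\le n).
$$

There are finitely many walls. The number of rounds $m\le n$ in which the event in (11) occurs is therefore at most a constant times $\log(1/\delta)+\log n+Y_n$.

By Azuma's inequality, this number is at least $c(n-K)/2$, except with probability exponentially small in $n$. For each $\epsilon>0$, the probability that $Y_n>\epsilon n$ is also exponentially small. So there are constants $c',\kappa'>0$, independent of $\delta$, with

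$$
\mathbb P_\theta(\tau_\delta>n)\le\kappa'e^{-c'n}\qquad\text{for }n\ge\kappa'\log(1/\delta).
$$

Thus $B_{\tau_\delta}/\log(1/\delta)$ is uniformly integrable as $\delta\to0$, and part 1 gives the claim.

**Part 3.** Suppose that the first observation of arm 1 is below $-12$, and that $|X_j(k)|\le3\sqrt k$ for $j=2,3$ and all $k\le n$.

While arm 1 has been pulled only once, the leader is arm 2 or arm 3. The detection objective is then at most $9$ on the wall between these two arms. It exceeds $81/4$ on the wall between the leader and arm 1. So arm 1 is not pulled again up to round $n$, and $Z_m\le9$ throughout. Hence $\tau_\delta>n$.

By Kolmogorov's inequality, each event $\{\max_{k\le2^{r+1}}|X_j(k)|\le3\cdot2^{r/2}\}$ has probability at least $7/9$. These events are symmetric and convex in the centered Gaussian observations. By the Gaussian correlation inequality (Royen 2014), the probability of their intersection is at least the product of their probabilities. Taking $j=2,3$ and $0\le r\le\log_2n$ gives

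$$
\mathbb P_\theta(\tau_\delta>n)\gtrsim(7/9)^{2(1+\log_2n)}\ge\frac1{2n}.
$$

The sum over $n$ diverges, so $\mathbb E_\theta B_{\tau_\delta}\ge c_{\min}\mathbb E_\theta\tau_\delta=\infty$. ∎
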